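# Causal Graph Learning via Downsampling Beyond the Sources: Each Promoted Variable Saves a Factor of $d$

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding records from an observational dataset cannot add information about its causal graph. This paper asks whether it can make the graph cheaper to find, and shows that it can. Once the parents of a variable are known, downsampling can *promote* that variable to a source. Consider DAGs with $d$ variables, fixed in-degree $k\ge3$ and a known topological order, and independence tests that condition on at most a fixed number $q\ge 4k$ of variables. If each test may promote $t\le k-2$ variables, we prove that $\Theta(d^{k-t})$ tests are necessary and sufficient. The case $t=0$ covers ordinary conditional independence tests and the source-shift invariance test of Nguyen et al. (2026). Without the order, promotion recovers the Markov equivalence class of every triangle-free DAG from $O(kd^3)$ tests that condition on at most $k$ variables. For general DAGs the count is $O(kd^{s+2})$, where $s$ is the size of the largest undirected clique of the essential graph. These guarantees hold for almost all conditional probability tables.

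## 1 Introduction

A test-based causal discovery method has two costs: the number of tests it runs, and their *order*, meaning the size of their conditioning sets. The first governs running time and the second governs reliability. Known methods can keep either cost small on sparse graphs, but they pay in the other.

GLIDE (Nguyen et al., 2026) brings a further resource to this problem. It downsamples the data to change the prior of the source variables, and accepts a candidate parent set when the effect's conditional distribution stays fixed. Its analysis assumes that no parent of a variable is also its spouse, that is, another parent of one of its children. Imposed at every variable, this says that the graph is triangle-free.

Downsampled data are a randomized function of the original data, so they cannot distinguish Markov equivalent graphs. This leaves a question about cost:

> Can tests on downsampled data find a causal graph faster than every method that runs independence tests of comparable order on the original data?

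The answer depends on which variables are resampled. Shifting the sources gives nothing beyond ordinary tests. Cutting *non-source* variables from their already learned parents gives a speedup whose exponent grows with the in-degree. Our contributions are:

**1.** Matching upper and lower bounds on the value of promotion when a topological order is known. At fixed test order, each promoted variable removes exactly one factor of $d$, from $d^k$ down to $d^2$. The hard graphs satisfy GLIDE's structural assumptions (Sections 4.2 and 4.3).

**2.** An algorithm that needs no topological order and learns any DAG up to equivalence from $O(kd^{s+2})$ tests of order at most $k$. On triangle-free DAGs it uses $O(kd^3)$ tests, whereas ordinary tests of any fixed order require $\Omega(d^k)$ (Section 4.4).

**3.** A finite-sample guarantee that accounts for estimating the downsampling rule from data (Section 5).

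## 2 Related Works

The closest work falls into three groups.

First, constraint-based methods use conditional independence (CI) tests. Searching all separators of size at most $k$, in the manner of PC (Spirtes et al., 2000), takes $O(d^{k+2})$ tests. Mokhtarian et al. (2022) need only $O(d^2+dk^3)$ tests on triangle-free graphs, but first compute whole Markov blankets. Building on Shiragur et al. (2024), Franquesa Monés et al. (2026) use $d^{O(s)}$ tests, which condition on entire ancestral sets. Section 4.4 adapts their way of growing an ancestral set, their two exclusion rules and their clique-based stopping rule. For undirected models, Korhonen et al. (2024) prove lower bounds on the number of tests of bounded order.

Second, reweighting methods simulate interventions. Our weights are the stabilized inverse probability weights of Robins et al. (2000). Independences that appear only after reweighting are known as Verma constraints or dormant independences (Verma & Pearl, 1990; Shpitser & Pearl, 2008). Shpitser et al. (2009) use them to test edges in the presence of hidden variables. Thams et al. (2023) test them by resampling, and also use one known mechanism to create environments for an invariance test. The promotion operation is therefore established. Our subject is its effect on the complexity of discovery.

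Third, interventional methods test an edge after cutting the competing directed paths in a real experiment (Kocaoglu et al., 2017; Bello & Honorio, 2018; Mazaheri et al., 2026). Our scan in Section 4.2 is an observational counterpart of Bello and Honorio's transitive queries.

**Existing Limitations.** To our knowledge, reweighting has not previously been shown to beat all low-order CI methods on fully observed DAGs. The table compares guarantees for triangle-free DAGs with fixed in-degree $k$ and unknown topological order.

| Method | Number of tests | Order |
|---|---|---|
| Exhaustive separator search | $O(d^{k+2})$ | $k$ |
| Mokhtarian et al. (2022) | $O(d^2)$ | grows with $d$ |
| Franquesa Monés et al. (2026) | $d^{O(1)}$ | grows with $d$ |
| Any CI method (Theorem 1) | $\Omega(d^k)$ | any constant |
| Promotion (Theorem 2) | $O(d^3)$ | $k$ |

## 3 Problem Formulation and Background

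Let $\mathbf X$ consist of $d$ variables, each with finitely many values and at least two. Their distribution $P$ is strictly positive and factorizes according to a DAG $G$ of in-degree at most $k$, where $k\ge1$. Write $[G]$ for the Markov equivalence class. An edge is *undirected* in the essential graph if both of its orientations occur in $[G]$. Let $s\ge1$ be the largest size of a clique all of whose edges are undirected.

We write $\mathrm{Pa}[X]$ for the parents of $X$ and $\mathrm{An}[X]$ for its ancestors, including $X$. A set is *ancestral* if it contains the parents of all its members. The *moral graph* joins each variable to its Markov blanket. Besides the local Markov property, we use four standard facts.

- **(F1)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990). They then have the same factorizing distributions.
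- **(F2)** $\mathbf Z$ d-separates $\mathbf U$ from $\mathbf V$ exactly when it separates them in the moral graph of the subgraph induced on $\mathrm{An}[\mathbf U\cup\mathbf V\cup\mathbf Z]$ (Lauritzen, 1996).
- **(F3)** Two variables outside $\mathbf Z$ are d-connected given $\mathbf Z$ exactly when an *open walk* joins them. On such a walk, every collider occurrence is in $\mathbf Z$ and every non-collider occurrence is outside $\mathbf Z$ (Shachter, 1998).
- **(F4)** A DAG without v-structures has a chordal skeleton. A chordal graph has an acyclic orientation without v-structures in which any one prescribed vertex is a source. Maximum cardinality search finds it (Tarjan & Yannakakis, 1984).

**Definition 1 (Promotion).** Let $H\in[G]$ and $\mathbf T\subseteq\mathbf X$. To *promote* $\mathbf T$, keep each record $\mathbf x$ independently with probability $\gamma\,w(\mathbf x)$, where
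$$w(\mathbf x)=\prod_{U\in\mathbf T}\frac{P(u)}{P(u\mid \mathrm{pa}_H[U])},\qquad \gamma=\frac1{\max w}.$$
The retained records have law $P^{\mathbf T}=wP$. This law factorizes according to the graph $H^{\mathbf T}$ obtained by deleting all edges into $\mathbf T$.

**Definition 2 (Test).** A *test* chooses $\mathbf T$ and disjoint sets $\mathbf U,\mathbf V,\mathbf Z$, and returns whether $\mathbf U\perp\mathbf V\mid\mathbf Z$ under $P^{\mathbf T}$. It has order $|\mathbf Z|$ and uses $|\mathbf T|$ promotions. It is *pairwise* if $\mathbf U$ and $\mathbf V$ are single variables. When a topological order is given, $H=G$.

**Assumption 1.** For every $H\in[G]$ and every $\mathbf T$, the law $P^{\mathbf T}$ is faithful to $H^{\mathbf T}$.

The case $\mathbf T=\emptyset$ is ordinary faithfulness. Bello and Honorio (2018) make the analogous assumption for real interventions. We adopt Assumption 1 throughout.

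**Lemma 1.** *For every $G$, Assumption 1 holds for Lebesgue-almost all conditional probability tables.*

**Core Idea.** Suppose one parent $W$ of $X$ has been found. To look for the others, we want to block the influence that reaches $X$ through $W$. Conditioning on $W$ blocks it, but also opens the colliders among the ancestors of $W$. Promoting $W$ blocks it and opens nothing. Promotion requires the parents of $W$, so we learn the graph from the sources downward.

## 4 Downsampling Beyond the Sources

We start with the reason that shifting a prior is not enough. Nguyen et al. (2026, Appendix A.1) prove the following for the set of sources.

**Observation 1.** *Let $\mathbf B$ be any set, let $X\notin\mathbf B\cup\mathbf Z$, and put $P_i(\mathbf X)=P_i(\mathbf B)P(\mathbf X\setminus\mathbf B\mid\mathbf B)$. Then $P_i(X\mid\mathbf Z)$ is the same for all positive priors $P_i(\mathbf B)$ exactly when $X\perp\mathbf B\setminus\mathbf Z\mid\mathbf Z$ under $P$.*

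Indeed, $P_i(x\mid\mathbf z)=\sum_{\mathbf b}P(x\mid\mathbf z,\mathbf b)P_i(\mathbf b\mid\mathbf z)$, where $\mathbf b$ ranges over values of $\mathbf B\setminus\mathbf Z$. The weights can be concentrated arbitrarily close to any one $\mathbf b$. The ideal source-shift test is therefore a test of order $|\mathbf Z|$ with no promotions.

### 4.1 An Overview

Our first theorem measures the value of a promotion. Proofs are in Appendix A.

**Theorem 1 (Known Order).** *Let $k\ge3$ and $q\ge4k$. Consider adaptive, possibly randomized learners that are given $k$ and a topological order, and whose tests have order at most $q$ and use at most $t$ promotions. Let $N(t,q)$ be the least number of tests with which such a learner recovers every DAG of in-degree at most $k$ with probability at least $1/2$.*

*(a) If $t\ge k-1$, then $\binom d2$ pairwise tests of order at most $k$ suffice.*

*(b) If $0\le t\le k-2$ and $d\ge480kq^2$, then, with $r=k-1-t$,*
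$$\frac d{64}\left\lfloor\frac{d}{10kq^2}\right\rfloor^{r}\ \le\ N(t,q)\ \le\ 2d^2+d\left\lceil\frac{8k^3d}{q^2}\right\rceil^{r}.$$

*(c) With pairwise tests only, the upper bound in (b) holds with its last term multiplied by $q$.*

*The upper bounds are deterministic and promote only variables whose parents have been found. The lower bound holds on triangle-free DAGs, even if variables may be promoted without knowing their parents.*

Our second theorem removes the need for a topological order.

**Theorem 2 (Unknown Order).** *A deterministic learner that knows neither $k$ nor $s$ returns a member of $[G]$ after $O(kd^{s+2})$ pairwise tests. If $G$ is triangle-free, it uses $O(kd^3)$ tests. Every test has order at most $k$ and promotes at most $k$ variables, whose parents have already been found.*

**A. Value of a Promotion.** For fixed $k$ and $q$, Theorem 1 gives $N(t,q)=\Theta(d^{k-t})$ for $t\le k-2$. The lower bound also applies to CI tests run after real randomized experiments on $t$ variables. For this task, downsampling achieves the same exponent as experimentation.

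**B. Size of a Test.** A test in Theorem 2 reads at most $(k+1)^2+1$ columns, including those used for downsampling. This does not explain the speedup, since the lower bound allows much larger tests. Even at order $d^{1/2-\varepsilon}$, ordinary CI methods need $\Omega(d^{1+2\varepsilon(k-1)})$ tests for fixed $k$ and $0<\varepsilon<1/2$.

**C. Identifiability.** The output of Theorem 2 need not be the causal graph itself. Its parent sets give a valid factorization of $P$, which is all that Definition 1 requires.

### 4.2 Finding Parents by Promotion

**Definition 3 (Entry Set).** Let $\mathbf A$ be ancestral in $H\in[G]$ and let $X\notin\mathbf A$. The *entry set* $\mathrm{En}[X]$ consists of those $Y\in\mathbf A$ that have a directed path to $X$ whose other vertices lie outside $\mathbf A$.

If $\mathbf A$ contains all parents of $X$, then $\mathrm{En}[X]=\mathrm{Pa}[X]$. Given the induced graph $H[\mathbf A]$, the following procedure finds the entry set.

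**Scan.** Start with $\mathbf F=\emptyset$ and visit each $Y\in\mathbf A$ in reverse topological order. Promote $\mathbf F$ and test $X\perp Y\mid\mathrm{Pa}[Y]$. If the answer is "dependent", add $Y$ to $\mathbf F$.

**Theorem 3.** *The scan adds $Y$ to $\mathbf F$ exactly when $Y\in\mathrm{En}[X]$.*

In particular, $t$ promotions find the last $t+1$ parents. We next construct graphs in which the remaining parents must be found by search.

### 4.3 Graphs That Require Promotion

With the parameters of Theorem 1(b), put $m=\lfloor d/(10kq^2)\rfloor$ and $h=mq$.

1. Create $h$ *hubs*, each with its own source as its only parent.
2. Create $t+1$ disjoint *modules*. Each module has $q+1$ sources called *rails*. For every hub $U$ and every rail $V$ of the module, it has three further vertices forming $U\to a\to c\leftarrow b\leftarrow V$.
3. Join all $c$-vertices of each module into one directed path. Its last vertex is the module's *outlet*.
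4. Make all remaining variables *targets*. The parents of target $i$ are the $t+1$ outlets and an unknown set $\mathbf S_i$ of $r$ hubs.

Everything except the sets $\mathbf S_i$ is public. A test with $t$ promotions leaves some module intact, and that module connects all hubs too strongly for $q$ conditioning variables to tell them apart.

The in-degree is $k$. The parents of each vertex are pairwise nonadjacent, so the graph is triangle-free. No source is a spouse. Moreover, no two children of a vertex lie in each other's Markov blanket. Deleting children first therefore shows that the moral graph restricted to the neighbors of any vertex is $k$-degenerate.

The graphs thus satisfy both the spouse assumptions and the local degeneracy assumption of Nguyen et al. (2026). The lower bound does not contradict their quadratic count, because GLIDE's Markov blanket step uses high-order tests on these graphs.

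### 4.4 Finding the Next Variables

Suppose we know $H[\mathbf A]$ for an ancestral set $\mathbf A\ne\mathbf X$ of some $H\in[G]$ of in-degree at most $k$. Let $\mathbf K$ be an entry set of minimum size, and let
$$\mathbf C=\{X\notin\mathbf A:\mathrm{En}[X]=\mathbf K\}.$$

**Definition 4 (Front).** A variable $Y\in\mathbf C$ is *regular* if $\mathbf K\subseteq\mathrm{Pa}[Y]$ and $\mathrm{Pa}[Y]\cap\mathbf C$ is a clique. The *front* $\mathbf R$ consists of those $X\in\mathbf C$ for which every member of $\mathrm{An}[X]\cap\mathbf C$ is regular. Let $\omega$ be the size of a largest clique in $\mathbf R$.

Once $\mathbf K$ and $\mathbf C$ are known, ordinary tests find the front. For levels $j=1,2,\dots$, perform these steps.

**(M1)** For each $\mathbf W\subseteq\mathbf C$ with $|\mathbf W|\le j-1$, test all pairs in $\mathbf C\setminus\mathbf W$ given $\mathbf K\cup\mathbf W$. Mark every variable that is dependent on two others which are independent of each other given this set.

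**(M2)** For each $Y\in\mathbf C$, search for $K\in\mathbf K$ and $\mathbf W\subseteq\mathbf C\setminus\{Y\}$ with $|\mathbf W|\le j$ such that
$$Y\perp K\mid\mathbf Z,\qquad\text{where }\mathbf Z=(\mathbf K\setminus\{K\})\cup\mathbf W.$$
If there is a solution, choose one with $|\mathbf W|$ smallest. Mark $Y$ and every $X\in\mathbf C\setminus(\mathbf W\cup\{Y\})$ that is dependent on $Y$ given $\mathbf Z$.

**(Stop)** Join two unmarked variables of $\mathbf C$ if no test in (M1) found them independent. If this graph has no clique of size $j+1$, return it.

When $\mathbf A=\emptyset$, the first level leaves exactly the variables with one source ancestor. These are the possible members of a maximum-sized basis in the sense of Nguyen et al. (2026). The later levels refine this set to variables that are sources in some equivalent DAG.

**Theorem 4.** *(i) The front is nonempty, $\mathbf A\cup\mathbf R$ is ancestral, and $|\mathbf K|+\omega-1\le k$.*

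*(ii) Replacing $H[\mathbf R]$ by any acyclic orientation of its skeleton without v-structures gives a member of $[G]$ of in-degree at most $k$. Moreover, $\omega\le s$.*

*(iii) The procedure stops at level $\omega$ and returns the skeleton of $H[\mathbf R]$.*

The learner of Theorem 2 alternates between scanning for $\mathbf K$ and adding the front to $\mathbf A$.

## 5 Finite Samples

Define the *gap* of a pairwise test by
$$\max_{x,y,y',\mathbf z}\big|P^{\mathbf T}(x\mid y,\mathbf z)-P^{\mathbf T}(x\mid y',\mathbf z)\big|.$$
It vanishes exactly under independence. Run the learner of Theorem 1(a) or Theorem 2 with exact answers and fixed tie-breaking, and let $H$ be its output. Let $\lambda\in(0,1]$ bound the nonzero gaps in this run from below. Let $\eta>0$ bound all probabilities $P(u\mid\mathrm{pa}_H[U])$ from below.

**Theorem 5.** *Given $\lambda$ and $\eta$, the learner can be run on one observational dataset of*
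$$n=O\!\left(\frac{k^3}{\lambda^2\eta^{2k+1}}\log\frac d{\eta\delta}\right)$$
*independent records, with estimated downsampling rules, so that it returns $H$ with probability at least $1-\delta$.*

*For Theorem 1(a), the gap condition follows from a local one: every edge $Y\to X$ has values $x,y,y'$ such that $P(x\mid y,\mathbf o)-P(x\mid y',\mathbf o)\ge\lambda$ for all values $\mathbf o$ of the other parents of $X$.*

## 6 Conclusion

Downsampling provably reduces the cost of test-based causal discovery when it is applied beyond the sources. With a known topological order and tests of fixed order, each promoted variable saves one factor of $d$ until the cost is quadratic. Without the topological order, promotion learns triangle-free graphs from cubically many low-order tests at every fixed in-degree.

## References

- Bello, K., & Honorio, J. (2018). Computationally and statistically efficient learning of causal Bayes nets using path queries. *NeurIPS*.
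- Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.
- Kocaoglu, M., Shanmugam, K., & Bareinboim, E. (2017). Experimental design for learning causal graphs with latent variables. *NeurIPS*.
- Korhonen, T., Fomin, F. V., & Parviainen, P. (2024). Structural perspective on constraint-based learning of Markov networks. *AISTATS*.
- Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.
- Mazaheri, B., Zhang, J., & Uhler, C. (2026). Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.
- Mokhtarian, E., Akbari, S., Jamshidi, F., Etesami, J., & Kiyavash, N. (2022). Learning Bayesian networks in the presence of structural side information. *AAAI*.
- Nguyen, N. H., Nguyen, P. L., Truong, T. N., Hoang, T. N., & Sugiyama, M. (2026). Causal graph learning via distributional invariance of cause-effect relationship. *TMLR*. arXiv:2602.03353.
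- Robins, J. M., Hernán, M. A., & Brumback, B. (2000). Marginal structural models and causal inference in epidemiology. *Epidemiology*.
- Shachter, R. D. (1998). Bayes-ball: The rational pastime. *UAI*.
- Shiragur, K., Zhang, J., & Uhler, C. (2024). Causal discovery with fewer conditional independence tests. *ICML*.
- Shpitser, I., & Pearl, J. (2008). Dormant independence. *AAAI*.
- Shpitser, I., Richardson, T. S., & Robins, J. M. (2009). Testing edges by truncations. *IJCAI*.
- Spirtes, P., Glymour, C., & Scheines, R. (2000). *Causation, Prediction, and Search*. MIT Press.
- Tarjan, R. E., & Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*.
- Thams, N., Saengkyongam, S., Pfister, N., & Peters, J. (2023). Statistical testing under distributional shifts. *JRSS B*.
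- Verma, T., & Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

## A PROOFS

The proofs of Theorems 1 and 2 use Theorems 3 and 4, which are proved independently of them.

### A.1 Proof of Lemma 1

Fix $H$, $\mathbf T$ and a d-connection statement in $H^{\mathbf T}$. The corresponding independence under $P^{\mathbf T}$ amounts to the vanishing of finitely many rational functions of the tables of $G$.

Almost all tables for a given DAG are faithful to it (Meek, 1995), so some strictly positive $Q$ is faithful to $H^{\mathbf T}$. This $Q$ factorizes according to $H$, and hence according to $G$. Under $Q$, every $U\in\mathbf T$ is independent of $\mathrm{Pa}_H[U]$, so $Q^{\mathbf T}=Q$.

One of the rational functions is therefore nonzero at $Q$, and its zero set has measure zero. There are finitely many choices of $H$, $\mathbf T$ and the statement. ∎

### A.2 Proof of Theorem 1

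**A. Upper Bounds.** Process the variables in the given order. When $X$ is reached, the graph on its predecessors $\mathbf A$ is known, and $\mathrm{En}[X]=\mathrm{Pa}[X]$.

For (a), run the scan and stop early if $k$ parents have been found. By Theorem 3 this finds $\mathrm{Pa}[X]$, using at most $|\mathbf A|$ tests with at most $k-1$ promotions each.

For (b), run the scan until it ends or has found $t+1$ parents. In the second case, continue without promotions. Call $Y\in\mathbf A$ *light* if its Markov blanket $\mathbf M$ in $G[\mathbf A]$ has size at most $q$, and *heavy* otherwise.

For each light $Y$, test $X\perp Y\mid\mathbf M$. If $Y$ is a parent of $X$, this fails. Otherwise $Y$ still has neighborhood $\mathbf M$ in the moral graph of $G[\mathbf A\cup\{X\}]$, so it holds by (F2). Let $\mathbf F$ be the set of all parents found so far. At most $r$ parents remain, and they are heavy.

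A moral graph has at most $dk(k+1)/2$ edges, so there are at most $2k^2d/q$ heavy variables. If there are none, we are done. Otherwise, since $\lfloor q/(2k)\rfloor\ge q/(4k)$, we can split them into at most $\lceil8k^3d/q^2\rceil$ blocks of size at most $\lfloor q/(2k)\rfloor$.

For each $r$-tuple of blocks, with repetition allowed, let $\mathbf Z$ be their union together with $\mathbf F$. Then $|\mathbf Z|\le k+q/2\le q$. The statement $X\perp\mathbf A\setminus\mathbf Z\mid\mathbf Z$ holds exactly when $\mathrm{Pa}[X]\subseteq\mathbf Z$, and some tuple satisfies this. For that tuple,
$$\mathrm{Pa}[X]=\{Y\in\mathbf Z: X\not\perp Y\mid\mathbf Z\setminus\{Y\}\}.\tag{1}$$
Apart from one test per tuple and variable, we use at most $3\binom d2\le2d^2$ tests.

For (c), maintain a candidate $\mathbf S$, initially empty. For each tuple, add $\mathbf S$ to $\mathbf Z$ and compute the right side of (1). Replace $\mathbf S$ by the result if it has at most $k$ members. Here $|\mathbf Z|\le2k+q/2\le q$, so each tuple costs at most $q$ pairwise tests. Once $\mathbf Z$ contains $\mathrm{Pa}[X]$, the candidate equals $\mathrm{Pa}[X]$ and never changes again.

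**B. Reduction to Probes.** Use the graphs of Section 4.3. Since $h\ge q\ge12$, the number of non-targets is
$$2h+(t+1)(q+1)(3h+1)\le5(t+1)hq\le d/2.$$
There are thus $\tau\ge d/2$ targets. Put them last in the order and draw the $\mathbf S_i$ independently and uniformly. By Lemma 1, each resulting graph has a distribution for which every test returns the d-separation answer in $G^{\mathbf T}$.

A *probe* $(i,\mathbf Z)$, with $|\mathbf Z|\le q$, asks whether $\mathbf S_i\subseteq\mathbf Z$. If so, the probe *succeeds* and reveals $\mathbf S_i$. We show that $N$ tests can be simulated by at most $2(N+\tau)$ probes.

Consider a test $(\mathbf T;\mathbf U,\mathbf V,\mathbf Z)$. Call a target *active* if it is unrevealed, lies in $\mathbf U\cup\mathbf V\cup\mathbf Z$, and is not promoted. Targets have no children. If none is active, the ancestral subgraph in (F2) is therefore known, and we can answer at once.

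Otherwise, let $G_*$ be the known supergraph of $G$ in which every hub is a parent of every unrevealed target. Let $M$ and $M_*$ be the moral graphs that (F2) assigns to the test in $G^{\mathbf T}$ and $G_*^{\mathbf T}$. If $\mathbf Z$ separates $\mathbf U$ from $\mathbf V$ in $M_*$, it does so in $M$, and we answer "independent".

If it does not, choose a shortest path $\pi$ from $\mathbf U$ to $\mathbf V$ in $M_*-\mathbf Z$. Probe each active endpoint of $\pi$ with $\mathbf Z$. If neither endpoint is active, probe any one active target instead. If a probe succeeds, update $G_*$ and restart this test. If all probes fail, answer "dependent".

To justify that answer, note that $\mathbf T$ misses one of the $t+1$ modules. The outlet of that module is a parent of an active target. Hence the whole module and all hubs belong to $M$. The extra edges of $G_*$ start at hubs, so $M$ and $M_*$ have the same vertices.

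Any two hubs $U,U'$ are joined in $M$ by $q+1$ internally disjoint paths
$$U-a-b-V-b'-a'-U',$$
one for each rail $V$ of the intact module. All hubs outside $\mathbf Z$ therefore lie in one component $\Gamma$ of $M-\mathbf Z$.

A failed probe shows that the probed target has a hub parent outside $\mathbf Z$. That hub is adjacent in $M$ to the target and to every outlet. So $\Gamma$ also contains all outlets and all probed targets that lie outside $\mathbf Z$.

Each end of an edge of $M_*$ missing from $M$ is a hub, an outlet or an active target. An active target on $\pi$ lies in $\mathbf U\cup\mathbf V$, so by minimality it is an endpoint and was probed. Every missing edge of $\pi$ thus has both ends in $\Gamma$ and can be replaced by a path in $\Gamma$. The answer "dependent" is correct.

Each pass uses at most two probes and either answers a test or reveals a target. This proves the simulation bound.

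**C. Counting Probes.** After the learner finishes, probe each unrevealed target with its guessed $r$-set of hubs. If the output is correct, all targets are then revealed. The total number of probes is at most $N'=2N+3\tau$. Put
$$L=\binom hr\Big/\binom qr\ \ge\ m^r\ \ge\ 48.$$

Given the history, an unrevealed $\mathbf S_i$ is uniform on the $r$-sets not excluded by earlier probes of target $i$. Each probe covers at most a $1/L$ fraction of all $r$-sets.

Call a probe *early* if fewer than $L/2$ probes of the same target precede it. An early probe succeeds with conditional probability at most $2/L$, so early probes reveal at most $2N'/L$ targets in expectation. At most $2N'/L$ targets ever receive a probe that is not early.

Success with probability at least $1/2$ therefore requires $\tau/2\le4N'/L$. This gives
$$N\ge\frac{\tau(L-24)}{16}\ge\frac{\tau L}{32}\ge\frac{d\,m^r}{64}.$$
∎

### A.3 Proof of Theorem 2

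We maintain a set $\mathbf A$ and a known graph on it. The invariant is that this graph equals $H[\mathbf A]$ for some $H\in[G]$ of in-degree at most $k$, that $\mathbf A$ is ancestral in $H$, and that variables outside $\mathbf A$ have the same parents in $H$ as in $G$. Initially $\mathbf A=\emptyset$ and $H=G$.

In each round, run the scans of all $X\notin\mathbf A$ in stages. In stage $i=0,1,\dots$, continue each scan until it ends or has found $i+1$ entries. Stop after the first stage in which some scan ends with exactly $i$ entries.

By Theorem 3, we then know all entry sets of minimum size, and hence a choice of $\mathbf K$ and its set $\mathbf C$. By Theorem 4(i), $i=|\mathbf K|\le k$. The scans use at most $d^2$ tests, each of order at most $k$ with at most $k$ promotions.

Next compute the skeleton of the front and orient it by (F4). Add all edges from $\mathbf K$ to $\mathbf R$, and replace $\mathbf A$ by $\mathbf A\cup\mathbf R$. Theorem 4 shows that the invariant is preserved and $\mathbf A$ grows. The tests at level $j\le\omega$ have order at most $|\mathbf K|+j-1\le k$, and there are $O(kd^{j+1})$ of them.

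A round therefore costs $O(kd^{\omega+1})$ tests. There are at most $d$ rounds and $\omega\le s$, which gives $O(kd^{s+2})$.

Suppose $G$ is triangle-free. The first round has $\omega\le2$, and its front contains every source of $G$. In later rounds $\mathbf K$ is the parent set of a source of $H[\mathbf C]$ (see A.5), so $\mathbf K\ne\emptyset$. An edge inside $\mathbf R$ would then form a triangle with a member of $\mathbf K$. Hence $\omega=1$ in every later round, and the total is $O(kd^3)$. ∎

### A.4 Proof of Theorem 3

By induction, when $Y$ is visited, $\mathbf F$ consists of the entries later than $Y$. The variable $Y$ keeps its parents in $H^{\mathbf F}$, and $X$ is not one of them.

The test answers "dependent" exactly when $X$ is a descendant of $Y$ in $H^{\mathbf F}$. Indeed, a directed path from $Y$ is open given $\mathrm{Pa}[Y]$, and a non-descendant is separated by the local Markov property.

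If $Y\in\mathrm{En}[X]$, the path in Definition 3 survives because $\mathbf F\subseteq\mathbf A$. If $Y\notin\mathrm{En}[X]$, consider any directed path from $Y$ to $X$ in $H$. Its last vertex in $\mathbf A$ is an entry later than $Y$. That vertex is in $\mathbf F$, so the edge into it has been deleted. ∎

### A.5 Proof of Theorem 4

**Part (i).** Let $X\in\mathbf C$ have a parent $U\notin\mathbf A$. Then $\mathrm{En}[U]\subseteq\mathrm{En}[X]=\mathbf K$, and minimality gives $U\in\mathbf C$. Thus
$$\mathrm{Pa}[X]\subseteq\mathbf K\cup\mathbf C\qquad\text{for all }X\in\mathbf C.\tag{2}$$
A source of $H[\mathbf C]$ has all its parents in $\mathbf A$, so its parent set equals its entry set $\mathbf K$. It therefore belongs to $\mathbf R$. By (2) and Definition 4, $\mathbf A\cup\mathbf R$ is ancestral. The last vertex of a largest clique in $\mathbf R$ has at least $|\mathbf K|+\omega-1$ parents, which gives the inequality.

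**Part (ii).** The new graph is acyclic: order $\mathbf A$ first, then $\mathbf R$, then the rest. Its skeleton and all parent sets outside $\mathbf R$ are unchanged.

In both graphs, the parents of a member of $\mathbf R$ consist of $\mathbf K$ and a clique in $\mathbf R$ of size at most $\omega-1$. This bounds the in-degree by $k$. Every member of $\mathbf R$ is adjacent to all of $\mathbf K$, so the nonadjacent pairs of such parents are exactly the nonadjacent pairs in $\mathbf K$. The v-structures agree, and (F1) applies.

By (F4), any member of $\mathbf R$ can be made a source within $\mathbf R$. Every edge inside $\mathbf R$ therefore occurs in both orientations in $[G]$, so $\omega\le s$.

**Part (iii).** We prove two claims.

*Claim 1: No $X\in\mathbf R$ is marked.* By (ii), we may evaluate d-separations in an equivalent DAG in which $\mathrm{Pa}[X]=\mathbf K$.

For (M1), take open walks from $X$ to two other members of $\mathbf C\setminus\mathbf W$, given $\mathbf K\cup\mathbf W$. Neither can start by moving to a parent of $X$, since that parent would be a conditioned non-collider. Joining the walks at $X$ gives an open walk, so the two other members are dependent.

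For (M2), $X$ cannot play the role of $Y$, since it is adjacent to every member of $\mathbf K$. Suppose $Y\perp K\mid\mathbf Z$ and there is an open walk from $X\notin\mathbf W$ to $Y$. If its first step goes to a child of $X$, prepend $K\to X$. If it goes to a parent, that parent is outside $\mathbf Z$ and so equals $K$; delete the first step. Either way we obtain an open walk from $K$ to $Y$, a contradiction.

*Claim 2: At level $\omega$, every $X\in\mathbf C\setminus\mathbf R$ is marked.* First let $U,V\in\mathbf R$ be nonadjacent, with $U$ earlier in a topological order. The set $\mathbf W=\mathrm{Pa}[V]\cap\mathbf C$ lies in $\mathbf R$ and has size at most $\omega-1$. The local Markov property gives
$$U\perp V\mid\mathbf K\cup\mathbf W.\tag{3}$$

Now let $Y$ be the earliest irregular member of $\mathrm{An}[X]\cap\mathbf C$. Its parents in $\mathbf C$ lie in $\mathbf R$. Neither $Y$ nor any descendant of $Y$ lies in the ancestral set $\mathbf A\cup\mathbf R$.

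Suppose $Y$ has nonadjacent parents $U,V\in\mathbf R$. The directed paths from them through $Y$ to $X$ avoid the conditioning set in (3). Hence (M1) marks $X$.

Otherwise $\mathrm{Pa}[Y]\cap\mathbf C$ is a clique of size at most $\omega$, and some member of $\mathbf K$ is not a parent of $Y$. By (2) and the local Markov property, that member and that clique solve the search in (M2).

Let $K,\mathbf W,\mathbf Z$ be the solution actually chosen. Since $\mathbf K\subseteq\mathrm{An}[Y]$, restricting the moral graph in (F2) to that of $H[\mathrm{An}[Y]]$ shows that $\mathbf Z\cap\mathrm{An}[Y]$ also separates $Y$ from $K$. Minimality gives $\mathbf W\subseteq\mathrm{An}[Y]\setminus\{Y\}$. Thus either $X=Y$, or a directed path from $Y$ to $X$ avoids $\mathbf Z$. In both cases (M2) marks $X$, proving Claim 2.

At a level $j<\omega$, Claim 1 shows that a clique of size $\omega$ survives, so the procedure continues. At level $\omega$, the unmarked set is $\mathbf R$. Adjacent variables are never found independent, and (3) separates every nonadjacent pair. The resulting graph is the skeleton of $H[\mathbf R]$, and the procedure stops. ∎

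### A.6 Proof of Theorem 5

Each variable has at most $1/\eta$ values. By the chain rule, any assignment to $\ell$ variables has probability at least $\eta^\ell$ under $P$ and under every $P^{\mathbf T}$ formed from $H$.

Split the data into two halves. On the first half, estimate each factor of $w$ from empirical frequencies and truncate it at $1/\eta$. Call the product $\hat w$. For each test, keep each record of the second half independently with probability $\eta^{|\mathbf T|}\hat w$. Declare dependence if the empirical gap exceeds $\lambda/2$.

It suffices to show that every test of the exact run is answered correctly, since the two runs then coincide. These tests are fixed in advance and promote variables using their parent sets in $H$. There are $O(kd^{k+3})$ of them, because $s\le k+1$.

The weights involve at most $3d\eta^{-(k+1)}$ cell probabilities, each at least $\eta^{k+1}$. By the Chernoff bound, with probability at least $1-\delta/2$ all are estimated within a factor $e^{\pm\lambda/(96k)}$. True factors are at most $1/\eta$, so truncation does not increase the error. Each $\hat w$ involves at most $3k$ estimates, giving $\hat w/w\in[e^{-\lambda/32},e^{\lambda/32}]$.

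Condition on such a first half. A record of the second half is kept and has a given value $(y,\mathbf z)$ with probability at least $\eta^{2k+1}/2$. Among those records, the law of $X$ is within a factor $e^{\pm\lambda/16}$ of $P^{\mathbf T}(X\mid y,\mathbf z)$. The additive error is at most $\lambda/10$.

Apply the Chernoff and Hoeffding bounds, with a union bound over all tests and at most $\eta^{-(k+2)}$ cells per test. With probability at least $1-\delta/2$, each $(y,\mathbf z)$ receives at least $n\eta^{2k+1}/8$ records, and every empirical conditional probability is within $\lambda/8$ of its mean. Each gap is then estimated with error at most $2(\lambda/10+\lambda/8)<\lambda/2$, so all answers are correct.

For the last statement, the dependent tests in Theorem 1(a) concern only edges $Y\to X$. In such a test, every other parent of $X$ is either earlier than $Y$ or promoted. These parents are non-descendants of $Y$ in $G^{\mathbf F}$, so
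$$P^{\mathbf F}(x\mid y,\mathrm{pa}[Y])=\sum_{\mathbf o}P(x\mid y,\mathbf o)\,P^{\mathbf F}(\mathbf o\mid\mathrm{pa}[Y]).$$
Subtracting the same expression for $y'$ gives a gap of at least $\lambda$. ∎

## B FURTHER DISCUSSION

**Limitations.**

**1.** The lower bound concerns learners that see the yes/no outcomes of tests. It does not cover methods that use numerical scores or the sizes of test statistics.

**2.** With unknown topological order, the learner tests dependence along long paths. The gap $\lambda$ can then be very small, and the local condition in Theorem 5 does not control it. We report no experiments.

**3.** For fixed $k$ and $q$, Theorem 1(b) is tight. We have not proved that the exponents in Theorem 2 are optimal. In particular, it remains open whether quadratically many low-order tests with promotion suffice for triangle-free graphs when no topological order is given.
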